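# Mixing Flavors of Margin: Implicit Bias of Switching Between Steepest Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study homogeneous neural networks trained by switching between steepest descent algorithms according to an arbitrary schedule. For any two non-proportional definable norms in dimension at least three, we determine exactly which schedules are biased towards KKT points of a margin maximization problem. (a) On smooth networks, they are the schedules whose time shares converge in logarithmic mean. The relevant norm is then a weighted infimal convolution of the two norms. (b) Once ReLU networks are allowed, they are only the schedules that give one algorithm the whole share. We also prove that no schedule can send the margin to zero, although alternating two algorithms that each find a global optimum can make it exponentially small.

## 1 Introduction

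When many networks fit the training data, the optimizer decides which one is returned. For homogeneous networks, this choice is described by a margin. Gradient flow approaches Karush-Kuhn-Tucker (KKT) points of the Euclidean max-margin problem (Lyu and Li, 2020). Tsilivis et al. (2024) showed that every steepest flow behaves in the same way with respect to its own norm: a norm-dependent soft margin increases, and all limit directions are KKT directions.

A training run, however, need not use one algorithm. In their teacher–student experiments, Tsilivis et al. fit the data with gradient descent (GD) and then hand the network to coordinate descent (CD) or sign descent (SD), in order to change the margin being maximized. Their theorem covers a single switch, since it can be applied from the switching time onwards. It does not cover a run that keeps switching. The loss still decreases, but each algorithm may undo the margin gained by the other.

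This leads to our question: *which switching schedules maximize a margin, and which margin is it?*

**Our contributions.** We consider the late stage of training under the exponential loss, for definable networks.

Our first result holds for every schedule. The loss tends to zero at the usual rate, and the margin eventually exceeds a positive constant that depends on neither the schedule nor the initialization (Theorem 3.1).

We then consider schedules in which each algorithm has a limiting share of the time. On smooth networks, their limit directions are KKT directions for a *mixed norm*. This norm is a minimum over decompositions of the parameters, and the displacements made by the individual algorithms form an asymptotically optimal decomposition (Theorem 3.4). The same holds with a small constant step size (Corollary 3.5).

Our main result is the converse (Theorem 3.7). For two non-proportional norms, a schedule without limiting shares maximizes the margin of no norm at all, even on linear models. On ReLU networks, the same is true of every schedule in which both algorithms have a positive share, however quickly it alternates.

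Finally, Section 4 gives a network on which GD and CD each reach their global optimum, while switching between them loses an exponential factor in the margin, permanently.

### 1.1 Related Work

The max-margin bias of a single steepest descent algorithm is due to Gunasekar et al. (2018) for linear models and to Tsilivis et al. (2024) for homogeneous networks. We reuse two ideas from the latter paper and from Lyu and Li (2020): the soft margin, and the derivation of KKT conditions from the alignment of parameters and gradients.

Gronich and Vardi (2026a) treat momentum, as well as different algorithms running *simultaneously on disjoint blocks* of parameters. Kravatskiy et al. (2025) observe that a conic combination of normalized steepest updates is again a steepest update. In both cases, one norm governs the whole run. Time-varying preconditioners that converge are studied by Wang et al. (2021) and Gronich and Vardi (2026b). The latter also prove that Adam has no max-margin bias under certain learning rates, and our Definition 3.6 is close to theirs.

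Changing optimizers between stages of training is studied by Keskar and Socher (2017), Qu et al. (2026) and Zhao et al. (2026). Naganuma et al. (2026) prove that gradients vanish under arbitrary switching between sign and spectral descent on smooth objectives. This does not identify which classifier is selected.

The closest mathematical work is that of Mielke et al. (2023). They alternate between two dissipation potentials on a fixed time interval and let the phase length tend to zero. For energies with single-valued subdifferential, they obtain the flow of the infimal convolution, and they give a nonsmooth example in which this fails. The form of our mixed norm and the role of smoothness are therefore anticipated by their work. Our questions concern one fixed schedule over infinite time, possibly with unbounded phases. To our knowledge, neither the resulting implicit bias nor a necessary condition on the schedule has been established before.

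Definability entered the study of implicit bias with Ji and Telgarsky (2020). Lemma 3.2 is a gradient inequality in the spirit of Kurdyka (1998). Our use of finitely many critical values follows Bolte et al. (2007), Davis et al. (2020) and, for margins, Schechtman and Schreuder (2025).

## 2 Background

**Learning Setup.** We have a dataset $\{(x_i,y_i)\}_{i=1}^m$ with $y_i\in\{\pm1\}$ and a network $f(x;\theta)$ with $\theta\in\mathbb R^p$. Write
$$q_i(\theta)=y_if(x_i;\theta),\qquad q=\min_i q_i,\qquad \mathcal L=\sum_i e^{-q_i},\qquad \varphi=\log(1/\mathcal L).$$
The Euclidean norm is $|\cdot|$, the dual of a norm $N$ is $N_\star$, and $\partial$ is Clarke's subdifferential. The margin maximization problem for $N$ is
$$\min_\theta \tfrac12N(\theta)^2\quad\text{s.t.}\quad q_i(\theta)\ge1\ \text{ for all } i.\tag{MM}$$
A feasible $\theta$ is a *KKT point* if $\sum_i\lambda_ih_i\in\partial\frac12N(\theta)^2$ for some $h_i\in\partial q_i(\theta)$ and $\lambda_i\ge0$ with $\lambda_i(q_i(\theta)-1)=0$. Such a point has $q(\theta)=1$. Its positive multiples are the *KKT directions for $N$*.

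**Algorithms.** Fix norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(k)}$. The steepest directions of the $j$-th norm are
$$J_j(g)=\{v:\ \langle g,v\rangle=\|v\|_{(j)}^2=\|g\|_{(j),\star}^2\}.$$
A *schedule* is a measurable map $\sigma:[0,\infty)\to\{1,\dots,k\}$. A *trajectory* is a locally absolutely continuous curve with
$$\dot\theta_t\in J_{\sigma(t)}(g_t)\ \text{ for a.e. } t,\qquad g_t\in-\partial\mathcal L(\theta_t),\tag{1}$$
where $g_t$ is measurable. For constant $\sigma$, this is the unnormalized steepest flow of Tsilivis et al. The $\ell_2$, $\ell_1$ and $\ell_\infty$ norms give GD, CD and SD. Different learning rates can be absorbed by rescaling the norms.

**Assumptions & Technical Points.** We assume throughout:

- **(A1)** Each $q_i$ is locally Lipschitz. The $q_i$ and the $k$ norms are definable in a common o-minimal structure.
- **(A2)** Each $q_i$ is positively homogeneous of degree $L\ge1$.
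- **(A3)** $\mathcal L(\theta_{t_0})<1$ for some $t_0$.

Definability is our addition to the assumptions of Tsilivis et al. It holds for networks built from linear maps, powers of ReLUs and max-pooling, and for all $\ell_r$ and Schatten norms. We call a network *smooth* if each $q_i$ is $C^1$ on $\mathbb R^p\setminus\{0\}$.

We use two facts about subdifferentials.

- *Chain rule* (Davis et al., 2020, Theorem 5.8). If $F$ is locally Lipschitz and definable and $u$ is absolutely continuous, then for a.e. $t$ we have $(F\circ u)'=\langle h,u'\rangle$ for all $h\in\partial F(u(t))$.
- *Euler's identity* (Lyu and Li, 2020, Theorem B.2). We have $\partial q_i(c\theta)=c^{L-1}\partial q_i(\theta)$ for $c>0$, and $\langle h,\theta\rangle=Lq_i(\theta)$ for $h\in\partial q_i(\theta)$.

Put $z_t=g_t/\mathcal L(\theta_t)$. Then $z_t=\sum_i\lambda_ih_i$ with $h_i\in\partial q_i(\theta_t)$ and $\lambda_i=e^{-q_i}/\mathcal L$. Since $q_i=\varphi-\log\lambda_i$,
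$$\varphi\le q\le\sum_i\lambda_iq_i\le\varphi+\log m,\qquad \langle z_t,\theta_t\rangle\ge L\varphi.\tag{2}$$
The chain rule gives $\dot\varphi=\langle z_t,\dot\theta_t\rangle$. Our positive results use (1) only through
$$\|\dot\theta_t\|_{(\sigma(t))}=(1+e_1(t))\|g_t\|_{(\sigma(t)),\star},\qquad \langle g_t,\dot\theta_t\rangle=(1+e_2(t))\|g_t\|^2_{(\sigma(t)),\star},\tag{3}$$
where $e_1=e_2=0$ for trajectories. To cover finite step sizes, we prove Theorem 3.1 for all curves with $|e_1|,|e_2|\le\frac12$, and Theorem 3.4 when in addition $e_1,e_2\to0$. The symbol $\asymp$ means equality up to positive constant factors for large $t$.

## 3 Theory

### 3.1 The Margin Survives Every Schedule

The monotonicity theorem of Tsilivis et al. allows the soft margin to lose a constant factor at each switch. It therefore gives no bound after infinitely many switches. A bound holds nonetheless.

**Theorem 3.1 (Margin floor).** *There is $\gamma_0>0$, depending only on the network, the data and the norms, such that every trajectory of every schedule satisfies $q(\theta_t)\ge\gamma_0|\theta_t|^L$ for all large $t$. Moreover,*
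$$\mathcal L(\theta_t)\asymp\frac1{t(\log t)^{2-2/L}},\qquad|\theta_t|\asymp(\log t)^{1/L},\qquad|z_t|\asymp(\log t)^{1-1/L}.\tag{4}$$

The reason is that a very small margin has a large relative slope, so that every algorithm increases it. The next lemma, proved in Appendix A.1, makes this precise.

**Lemma 3.2.** *For all $K\ge1$ and $C>0$ there is $r_0>0$ with the following property. Suppose that $|u|=1$, $0<q(u)\le r_0$, $h_i\in\partial q_i(u)$, and $\lambda$ is a probability vector with $\sum_i\lambda_iq_i(u)\le Kq(u)$. Then $|\sum_i\lambda_ih_i|>Cq(u)$.*

*Proof of Theorem 3.1.* By (3), $\dot\varphi\ge c_0|z_t||\dot\theta_t|$, where $c_0>0$ depends only on the norms. Fix $t_1\ge t_0$ and $K\ge1+\log m/\varphi(\theta_{t_1})$. By (2), $\sum_i\lambda_iq_i\le K\varphi\le Kq$ from time $t_1$ onwards.

Take $r_0$ from Lemma 3.2 with $C=2L/c_0$, and put $\kappa_K=r_0/K$ and $\tilde\gamma=\varphi/|\theta|^L$. Whenever $\tilde\gamma\le\kappa_K$, the lemma applies at $u=\theta_t/|\theta_t|$ and gives $|z_t||\theta_t|\ge C\varphi$. At almost all such times,
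$$\frac{d}{dt}\log\tilde\gamma\ \ge\ \frac{c_0|z_t||\dot\theta_t|}{\varphi}-L\frac{|\dot\theta_t|}{|\theta_t|}\ \ge\ L\frac{|\dot\theta_t|}{|\theta_t|}.\tag{5}$$
Consequently,
$$\tilde\gamma(\theta_t)\ge\min\{\tilde\gamma(\theta_{t_1}),\kappa_K\}\qquad\text{for } t\ge t_1.\tag{6}$$

Thus $\varphi\asymp|\theta_t|^L$. By (2) and the homogeneity of $\partial q_i$, we get $|z_t|\asymp\varphi^{1-1/L}$. For $W=1/\mathcal L$, equation (3) gives
$$\dot W\asymp|z_t|^2\asymp(\log W)^{2-2/L}.$$
Integration yields $W/(\log W)^{2-2/L}\asymp t$, and (4) follows.

Since $\varphi\to\infty$, we may now take $K=2$ by choosing $t_1$ large. If $\tilde\gamma$ stayed below $\kappa_2$ forever, then (5) and $|\theta_t|\to\infty$ would make it unbounded. So it reaches $\kappa_2$, and by (6) it never falls below that value again. Take $\gamma_0=\kappa_2$. ∎

### 3.2 Convergence to KKT Points of a Mixed Max-Margin Problem

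Let $\chi_j(t)=\mathbf 1\{\sigma(t)=j\}$, and let $A_j(t)=\frac1t\int_0^t\chi_j$ be the fraction of time given to algorithm $j$ so far.

**Definition 3.3 (Shares).** A schedule *has shares* $\alpha=(\alpha_1,\dots,\alpha_k)$ if, for every $j$,
$$\lim_{T\to\infty}\frac1{\log T}\int_1^T|A_j(t)-\alpha_j|\,\frac{dt}t=0.$$

This holds whenever $A_j(t)\to\alpha_j$. Examples are periodic schedules, cyclic schedules with polynomially growing phases and, almost surely, i.i.d. choices on unit intervals. It fails if two algorithms swap at the times $2^n$, since $A_1$ then oscillates between $1/3$ and $2/3$, asymptotically periodically in $\log t$.

The *mixed norm* and its dual are
$$\|\theta\|_\alpha^2=\min\Big\{\sum_{j:\alpha_j>0}\frac{\|\theta^j\|_{(j)}^2}{\alpha_j}:\ \sum_{j:\alpha_j>0}\theta^j=\theta\Big\},\qquad\|g\|_{\alpha,\star}^2=\sum_j\alpha_j\|g\|_{(j),\star}^2.\tag{7}$$
We write $\theta^j_t=\int_0^t\chi_j\dot\theta$ for the total displacement made by algorithm $j$.

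**Theorem 3.4.** *Suppose that the schedule has shares $\alpha$, and that the network is smooth or some $\alpha_j$ equals $1$. Then, along every trajectory:*

1. *The margin $q(\theta_t)/\|\theta_t\|_\alpha^L$ converges to a positive limit.*
2. *Every limit point of $\theta_t/\|\theta_t\|_\alpha$ is a KKT direction for $\|\cdot\|_\alpha$.*
3. *We have $\sum_{j:\alpha_j>0}\|\theta_t^j\|_{(j)}^2/\alpha_j=(1+o(1))\|\theta_t\|_\alpha^2$, and $\theta^j_t=o(|\theta_t|)$ whenever $\alpha_j=0$.*

For example, alternating GD and CD gives a dense-plus-sparse penalty, and part 3 says that the steps of the two algorithms accumulate the two components. Alternating CD with nuclear norm descent gives a sparse-plus-low-rank penalty in the same way.

The proof is in Appendix A.2. It does not assume directional convergence. The key point is that, by (4), the gradient of a smooth network changes appreciably only when $t$ is multiplied by a constant. All faster switching is therefore averaged out.

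The result extends to the discrete algorithm
$$\theta_{n+1}\in\theta_n+\eta J_{\sigma_n}(-\nabla\mathcal L(\theta_n)),$$
which we interpolate linearly at the times $t=n\eta$.

**Corollary 3.5.** *Suppose that each $\nabla q_i$ is locally Lipschitz on $\mathbb R^p\setminus\{0\}$ and that $\mathcal L(\theta_0)<1$. There is $\eta_0>0$, independent of the schedule, such that Theorems 3.1 and 3.4 hold for the discrete algorithm with any $0<\eta\le\eta_0$.*

### 3.3 No Other Schedule Maximizes a Margin

A schedule not covered by Theorem 3.4 might still maximize the margin of some other norm. We now rule this out.

**Definition 3.6.** A schedule *has a margin bias* on a class of networks with $p$ parameters if there is a norm $N$ on $\mathbb R^p$ with the following property. For every network in the class, every dataset and every trajectory satisfying (A3), all limit points of $\theta_t/N(\theta_t)$ are KKT directions for $N$.

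The norm $N$ may depend on the schedule and need not be definable.

**Theorem 3.7 (Main result).** *Let $p\ge3$, and consider any schedule for two norms that are not multiples of each other.*

*(a) The following are equivalent:*

- *the schedule has shares;*
- *it has a margin bias on all smooth networks satisfying (A1) and (A2);*
- *it has a margin bias on linear models.*

*In this case, $N$ is a multiple of $\|\cdot\|_\alpha$.*

*(b) The schedule has a margin bias on all networks satisfying (A1) and (A2) if and only if it has shares $(1,0)$ or $(0,1)$.*

The counterexamples are small. Part (a) uses linear models with at most two data points. Part (b) additionally uses one data point and one ReLU filter applied to two patches:
$$f((x^1,x^2);\theta)=\langle\theta,x^1\rangle_+-\langle\theta,x^2\rangle_+.\tag{8}$$

The proof is in Appendix B. Datasets with one point determine the only possible norm $N$. We then confine the trajectory to a hyperplane, either approximately, with two competing data points, or exactly, with a ReLU kink. A margin bias would force restriction to this hyperplane to commute with mixing the norms, and this can hold for all hyperplanes only if the norms are proportional.

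The two parts differ because the weights of competing data points adjust on the time scale $\log t$, whereas the subgradient at a kink adjusts instantly. Linear models therefore detect only slow switching, while a kink detects switching at any speed.

## 4 Two Optimal Algorithms Can Combine into a Bad One

The floor in Theorem 3.1 can lie far below the margin that either algorithm reaches alone. The following example is an analogue of Parrondo's paradox (Harmer and Abbott, 1999).

Let $p\ge3$ and $r=0.92$, and let $\mathbf e_n$ be the standard basis. Take one positive example consisting of the patches
$$a_n=r^{n-1}(11\mathbf e_n+5\mathbf e_{n+1}),\qquad b_n=r^{n-1}(9\mathbf e_n+10\mathbf e_{n+1}),\qquad1\le n\le p-1.$$
The network is one filter with max-pooling, so $q(\theta)$ is the largest inner product of $\theta$ with a patch. A patch *leads* if it alone attains this maximum.

**Proposition 4.1.** *Suppose that $a_1$ leads at $\theta_0$ and $q(\theta_0)>0$, as holds near $\mathbf e_1$. Then GD alone and CD alone each converge in direction to a global maximizer of their own margin. However, there are $2p-4$ switches between them such that, from some time on and however the schedule then continues, the margin with respect to every $\ell_s$ norm is at most $0.92^{\,p-2}$ times its maximum.*

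*Proof.* In units of $r^{2n-2}$, we have
$$\langle a_n,a_n\rangle=146,\qquad\langle a_n,b_n\rangle=149,\qquad\langle b_n,b_n\rangle=181.$$
Every other patch has inner product at most $110/r<120$ with both $a_n$ and $b_n$. Along any velocity in $\operatorname{conv}\{a_n,b_n\}$, the response of $b_n$ therefore grows strictly faster than that of $a_n$, which grows strictly faster than all the others. The path has infinite length, because the loss tends to zero. So if $a_n$ leads and we run GD, then $b_n$ takes the lead in finite time and keeps it.

Every vector in $\operatorname{conv}\{b_n,a_{n+1}\}$ has $n+1$ as its unique largest coordinate, so CD responds to it by moving along $\mathbf e_{n+1}$. In units of $r^{n-1}$, this coordinate is $11r=10.12$ for $a_{n+1}$, is $10$ for $b_n$, and is less than $9$ for every other patch. So if $b_n$ leads, $n<p-1$, and we run CD, then $a_{n+1}$ takes the lead in finite time and keeps it.

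GD alone thus converges to the direction of $b_1$, the patch of largest Euclidean norm. CD alone moves along $\mathbf e_1$ forever, and its margin tends to $11$, the largest entry of any patch. Both limits are globally optimal.

Alternation instead passes the lead along $a_1,b_1,a_2,\dots,b_{p-1}$, which takes $2p-4$ switches. Once $b_{p-1}$ leads, its response grows fastest under both algorithms, so it leads forever. For any $\ell_s$ norm we then have $q(\theta_t)\le r^{p-2}\|b_1\|_\star\|\theta_t\|$, whereas the maximum margin is at least $\|b_1\|_\star$. ∎

## 5 Conclusion

We classified the schedules of two steepest flows that have a max-margin bias. On smooth networks, limiting shares are necessary and sufficient, and they determine the norm. When ReLU kinks are allowed, one algorithm must have the whole share.

Our results concern unnormalized updates and the exponential loss, and the converse is proved for two algorithms. Several questions remain. (a) What replaces the KKT conditions when two algorithms alternate on a ReLU network? (b) What is the corresponding classification for normalized updates, or with momentum? (c) For which families of three or more norms are limiting shares necessary?

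## A Proof Details

### A.1 Definable Networks

We use the following standard facts (van den Dries, 1998). Definable families of nonempty sets have definable selections. A definable function on $(0,1)$ is $C^1$ near $0$ and has a limit there in $[-\infty,\infty]$. A definable set has finitely many connected components, each connected by continuous, piecewise $C^1$ paths. The graph of $\partial q_i$ is definable, since it is given by a first-order formula.

If $F$ is bounded and definable, then $rF'(r)\to0$ as $r\downarrow0$. Indeed, the limit exists, and a nonzero limit would make $F$ unbounded.

*Proof of Lemma 3.2.* Suppose the lemma fails. The values $r=q(u)$ of the counterexamples form a definable set accumulating at $0$, so this set contains an interval $(0,r_1)$. Select counterexamples $u(r),\lambda(r),h_i(r)$ definably, and put $p_i(r)=q_i(u(r))\ge r$. By the chain rule, outside a null set of $r$,
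$$\Big|\sum_i\lambda_ip_i'\Big|=\Big|\Big\langle\sum_i\lambda_ih_i,u'\Big\rangle\Big|\le Cr|u'(r)|\longrightarrow0.$$

If $p_i(0^+)>0$, then $\lambda_i\le Kr/p_i=O(r)$, so both $\lambda_i$ and $\lambda_ip_i'$ tend to $0$. If $p_i(0^+)=0$, then L'Hôpital's rule gives $\lim p_i'=\lim p_i/r\ge1$. The indices of the second kind have total weight tending to $1$. Hence $\liminf\sum_i\lambda_ip_i'\ge1$, a contradiction. ∎

Let $N$ be a definable norm, and let $\mathcal K$ be the set of its KKT directions $u$ with $N(u)=1$. Let $Z(u)$ be the convex hull of the sets $\partial q_i(u)$ with $q_i(u)=q(u)$. Every $z\in Z(u)$ satisfies $\langle z,u\rangle=Lq(u)$. Rescaling the KKT conditions therefore shows that, for $N(u)=1$,
$$u\in\mathcal K\iff q(u)>0\ \text{ and }\ N_\star(z)=Lq(u)\ \text{ for some }z\in Z(u).\tag{9}$$
The equality in (9) says precisely that $z/(Lq(u))\in\partial N(u)$.

**Lemma A.1.** *The set $q(\mathcal K)$ is finite.*

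*Proof.* The set $\mathcal K$ is definable, so it suffices to show that $q$ is constant along each $C^1$ path $u(r)$ in it. For a.e. $r$, every index with $q_i(u(r))=q(u(r))$ satisfies $(q_i\circ u)'=(q\circ u)'$, because $q_i-q\ge0$ vanishes there. With $z$ as in (9), the chain rule gives
$$(q\circ u)'=\langle z,u'\rangle=Lq(u)\,(N\circ u)'=0.\qquad∎$$

Along a trajectory, define
$$\rho(t)=\frac{N_\star(z_t)N(\theta_t)}{L\varphi(\theta_t)}.$$
For $t\ge t_0$ it is at least $1$ by (2), and it is bounded by (4).

**Lemma A.2.** *If $t_n\to\infty$, $u_n=\theta_{t_n}/N(\theta_{t_n})\to u$ and $\rho(t_n)\to1$, then $u\in\mathcal K$.*

*Proof.* By (2) and Theorem 3.1, $\varphi(\theta_{t_n})/N(\theta_{t_n})^L\to q(u)>0$. Write
$$z_{t_n}/N(\theta_{t_n})^{L-1}=\sum_i\lambda_i^nh_i^n,\qquad h_i^n\in\partial q_i(u_n).$$
Clarke subdifferentials are locally bounded and have closed graphs. Along a subsequence, $\lambda^n\to\lambda$ and $h^n_i\to h_i\in\partial q_i(u)$.

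If $q_i(u)>q(u)$, then $\lambda_i^n\le\exp\big(-N(\theta_{t_n})^L(q_i(u_n)-q(u_n))\big)\to0$. Hence $z=\sum_i\lambda_ih_i$ lies in $Z(u)$. Finally, $\rho(t_n)\to1$ gives $N_\star(z)=Lq(u)$. ∎

### A.2 Late Phase Implicit Bias

Assume the hypotheses of Theorem 3.4, and use the time $s=\log t$. Unless stated otherwise, integrals start at a fixed large time. Call a function of $s$ *admissible* if it is bounded and uniformly continuous. If some $\alpha_j=1$, call every bounded measurable function admissible.

**Lemma A.3 (Averaging).** *For every admissible $F$ and every $j$,*
$$\int^S(\chi_j(e^s)-\alpha_j)F(s)\,s^{1/L-1}ds=o(S^{1/L}).$$

*Proof.* Put $d(s)=A_j(e^s)-\alpha_j$. Then $\chi_j-\alpha_j=d+d'$ a.e., and $\int^S|d|=o(S)$. For bounded Lipschitz $F$,
$$\int^S(\chi_j-\alpha_j)F\,ds=O(1)+\int^Sd\,(F-F')\,ds=o(S).$$
Uniform approximation extends this estimate to bounded uniformly continuous $F$. If some share equals $1$, then each $\chi_j-\alpha_j$ has constant sign, so the case $F=1$ implies the estimate for all bounded $F$. Another integration by parts inserts the weight $s^{1/L-1}$. ∎

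*Proof of Theorem 3.4.* Let $N=\|\cdot\|_\alpha$, and define
$$Q=\varphi^{1/L},\qquad\Gamma=\frac Q{N(\theta_t)},\qquad R(t)=\int^tN_\star(g_\tau)\,d\tau.$$
By (4), $Q\asymp R\asymp N(\theta_t)\asymp s^{1/L}$. By (2), $\Gamma^L-q(\theta_t/N(\theta_t))\to0$.

*Step 1: admissible coefficients.* Put
$$G=t\,s^{1-1/L}g_t,\qquad\omega=\frac{(\varphi/s)^{1/L-1}}{L\,t\,\mathcal L\,s^{2-2/L}}.$$
Both are bounded by (4). We also have $|d\theta/ds|=O(s^{1/L-1})$, so $dq_i/ds$ and $d\varphi/ds$ are bounded. Thus $\omega$ has a bounded logarithmic derivative in $s$, and it is Lipschitz. For a smooth network,
$$G=\sum_i\big(t\,s^{1-1/L}e^{-q_i}|\theta_t|^{L-1}\big)\,\nabla q_i(\theta_t/|\theta_t|).$$
The coefficients are bounded and Lipschitz in $s$ for the same reason. The direction $\theta_t/|\theta_t|$ is Lipschitz in $s$, and $\nabla q_i$ is uniformly continuous on the sphere. Hence $G$ and $\omega$ are admissible in both cases of the theorem.

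*Step 2: two averaged relations.* By (3),
$$dQ=(1+e_2)\,\omega\sum_j\chi_j\|G\|_{(j),\star}^2\,s^{1/L-1}ds.$$
By Lemma A.3 and $e_2\to0$, we can replace $\chi_j$ by $\alpha_j$ and drop $e_2$, with total error $o(R)$. Since $\omega N_\star(G)^2s^{1/L-1}ds=\Gamma\rho\,dR$, we obtain
$$Q(t)=\int^t\Gamma\rho\,dR+o(R(t)).\tag{10}$$

Similarly, $g_t\,dt=G\,s^{1/L-1}ds$, so uniformly in large $a\le b$,
$$\|\theta^j_b-\theta^j_a\|_{(j)}\le\alpha_j\int_a^b\|g_t\|_{(j),\star}\,dt+o(R(b)).$$
The terms with $\alpha_j=0$ are thus $o(R(b))$. For the others, Minkowski's integral inequality gives
$$\Big(\sum_{j:\alpha_j>0}\frac{\|\theta^j_b-\theta^j_a\|_{(j)}^2}{\alpha_j}\Big)^{1/2}\le R(b)-R(a)+o(R(b)).\tag{11}$$
By (7), it follows that
$$N(\theta_b)\le N(\theta_a)+R(b)-R(a)+o(R(b)).\tag{12}$$

*Step 3: the margin converges.* Suppose that $\Gamma$ does not converge. By Lemma A.1, we can choose
$$0<\liminf\Gamma<\ell<\ell'<\limsup\Gamma$$
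so that $[\ell^L,\ell'^L]$ misses $q(\mathcal K)$. By Lemma A.2 and compactness, there is $\delta>0$ such that $\rho\ge1+\delta$ at all late times with $\Gamma\in[\ell,\ell']$.

There are arbitrarily late $a<b$ with $\Gamma(a)=\ell'$, $\Gamma(b)=\ell$, and $\Gamma\in[\ell,\ell']$ on $[a,b]$. By (10) and (12),
$$0=Q(b)-\ell N(\theta_b)\ge(\ell'-\ell)N(\theta_a)+\ell\delta\,(R(b)-R(a))-o(R(b)).$$
As $N(\theta_a)\asymp R(a)$, the right side is at least $cR(b)-o(R(b))$ for some $c>0$. This contradiction proves part 1.

*Step 4: decomposition and limit points.* Now $\Gamma$ has a positive limit, so (10) becomes $N(\theta_t)=\int^t\rho\,dR+o(R)$. On the other hand, (12) gives $N(\theta_t)\le R+o(R)$. Since $\rho\ge1$,
$$N(\theta_t)\sim R(t),\qquad\int^t(\rho-1)\,dR=o(R(t)).$$
The upper bound in part 3 follows from (11), and the lower bound follows from (7).

Let $\theta_{t_n}/N(\theta_{t_n})\to u$ with $t_n\to\infty$. Define $t_n'$ by $R(t_n')=(1+\epsilon_n)R(t_n)$, where $\epsilon_n\to0$ slowly enough that
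$$\int^{t_n'}(\rho-1)\,dR\le\epsilon_n^2R(t_n).$$
Some $\tau_n\in[t_n,t_n']$ then has $\rho(\tau_n)\le1+\epsilon_n$. Since $|\dot\theta|=O(\dot R)$, we have $|\theta_{\tau_n}-\theta_{t_n}|=O(\epsilon_nR(t_n))$. So $\theta_{\tau_n}/N(\theta_{\tau_n})\to u$, and Lemma A.2 proves part 2. ∎

### A.3 Finite Step Sizes

*Proof of Corollary 3.5.* Let $c>0$ be the right side of (6) for $t_1=0$ and $K=1+\log m/\varphi(\theta_0)$. Put
$$\Omega=\{\theta:\ \varphi(\theta)\ge\varphi(\theta_0),\ \varphi(\theta)\ge c|\theta|^L\}.$$
This set is bounded away from the origin. By homogeneity and local Lipschitz continuity, there is a fixed small radius such that every $q_i$ is at least $c|\theta|^L/2$ on the ball of that radius around any $\theta\in\Omega$. On this ball, both $|\nabla\mathcal L|$ and the Lipschitz constant of $\nabla\mathcal L$ are at most
$$\Lambda(\theta)=C|\theta|^{2L-2}e^{-c|\theta|^L/2}.$$
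The function $\Lambda$ is bounded and vanishes at infinity.

For small $\eta$, a step from $\theta_n\in\Omega$ therefore stays in the ball. Along the step, the gradient changes by at most $C'\eta\Lambda(\theta_n)|\nabla\mathcal L(\theta_n)|$. So (3) holds during the step with
$$|e_1|,|e_2|\le C''\eta\Lambda(\theta_n)\le\tfrac12.$$
The proof of (6) applies on any finite time interval on which these bounds hold. By induction, all iterates lie in $\Omega$, and Theorem 3.1 applies. Then $|\theta_n|\to\infty$, so $e_1,e_2\to0$, and Theorem 3.4 applies as well. ∎

## B Proof of the Main Result

The sufficiency statements in Theorem 3.7 follow from Theorem 3.4. For necessity, assume that the schedule has a margin bias on linear models, with norm $N$. Write $\chi=\chi_1$, $A=A_1$, and
$$H(a,z)=a\|z\|_{(1),\star}^2+(1-a)\|z\|_{(2),\star}^2,\qquad a\in[0,1].$$
Since the two norms are not proportional, neither are $H(a,\cdot)$ and $H(a',\cdot)$ for $a\ne a'$.

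Let $\mu_S$ be the law of $A(e^s)$ for $s$ uniform on $[0,S]$. The schedule has shares exactly when $\mu_S$ converges weakly to a point mass. Fix any $S_n\to\infty$ along which $\mu_{S_n}$ has a weak limit $\mu$.

We repeatedly use the following consequence of duality, valid for any norm:
$$\langle z,\theta\rangle=1=N(\theta)N_\star(z)\ \text{ and }N_\star\text{ is differentiable at }z\quad\Longrightarrow\quad\theta=\nabla\log N_\star(z).\tag{13}$$
All labels below are positive.

### B.1 One Data Point Determines the Norm

**Lemma B.1.** *After rescaling $N$, we have $\log N_\star(z)=\frac12\int\log H(a,z)\,d\mu(a)$ for all $z\neq0$.*

*Proof.* Take a point $z$ at which $N_\star$ and both dual norms are differentiable. Then $J_j(z)=\{v_j\}$, where $v_j=\nabla\frac12\|z\|^2_{(j),\star}$. On the dataset $\{z\}$, the trajectory from the origin satisfies
$$e^{\langle z,\theta_t\rangle}=1+tH(A(t),z),\qquad\frac{d\theta}{ds}=\frac{\chi v_1+(1-\chi)v_2}{H(A,z)}+O(e^{-s}).$$
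Since $\chi-A=dA/ds$, replacing $\chi$ by $A$ changes the integral by $O(1)$. Thus
$$\frac{\theta_{\exp S_n}}{S_n}\longrightarrow\bar\theta=\int\frac{av_1+(1-a)v_2}{H(a,z)}\,d\mu(a)=\nabla_z\,\frac12\int\log H(a,z)\,d\mu(a).$$

We have $\langle z,\bar\theta\rangle=1$, so by assumption $\bar\theta$ is a KKT point. This means that $N(\bar\theta)N_\star(z)=1$. By (13), the two sides of the claimed identity have the same gradient almost everywhere. They are locally Lipschitz on the connected set $\mathbb R^p\setminus\{0\}$, so they differ by a constant. ∎

This proof works in any dimension at least two. We keep the normalization of $N$ from now on.

### B.2 Common Minimizers on Lines

Part (ii) of the next lemma is a variant of the fact that Birkhoff orthogonality determines a norm up to scale (Koldobsky, 1993).

**Lemma B.2.** *Consider any two norms on $\mathbb R^p$, where $p\ge3$.*

*(i) For every $w\ne0$, they have a common minimizer on some line $z_0+\mathbb Rw$ with $0\neq z_0\perp w$.*

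*(ii) If they have a common minimizer on every line, they are proportional.*

*Proof.* (i) For $z\in w^\perp\setminus\{0\}$, let $I(z)$ and $I'(z)$ be the compact intervals of those $\varepsilon$ for which $z+\varepsilon w$ minimizes the respective norm on the line. These intervals are upper semicontinuous in $z$. Hence the sets
$$\{z:\max I<\min I'\},\qquad\{z:\max I'<\min I\}$$
are open. They are disjoint and are exchanged by $z\mapsto-z$, so they cannot cover the connected set $w^\perp\setminus\{0\}$.

(ii) Restrict both norms to a plane $E$ through the origin, and take duals within $E$. For almost every $y\in E$, apply (13) to a common minimizer on the line $\{x\in E:\langle y,x\rangle=1\}$. It shows that the logarithms of the two dual norms have the same gradient at $y$. The norms are therefore proportional on every plane, and hence on $\mathbb R^p$. ∎

For $w\ne0$ and $z\in T:=w^\perp$, define
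$$\underline H(a,z)=\min_\varepsilon H(a,z+\varepsilon w),\qquad\nu(z)=\min_\varepsilon N_\star(z+\varepsilon w).$$
By Hahn–Banach, $\nu$ is the dual of the restriction of $N$ to $T$. Likewise, $\underline H(1,\cdot)$ and $\underline H(0,\cdot)$ are the squared duals of the restrictions of the two given norms. Gradients of functions on $T$ are taken within $T$.

### B.3 Two Data Points Detect Slow Switching

We first record how the schedule looks on large time scales. Let $X$ be the set of measurable functions $x:(0,\infty)\to[0,1]$, modulo null sets. It is compact and metrizable in the weak-\* topology.

Put $\chi^r(t)=\chi(rt)$. After passing to a subsequence of $S_n$, the law of $\chi^r$, for $\log r$ uniform on $[0,S_n]$, converges to a law $P$ on $X$. The law $P$ is invariant under $x\mapsto x(c\,\cdot)$ for each $c>0$, because this continuous map only shifts $\log r$ by a constant.

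Let $\mathbb E$ denote expectation over $x\sim P$ and an independent $t$ with $\log t$ uniform on $[0,1]$. Using jointly measurable representatives, define
$$\xi=x(t),\qquad\mathsf a=\frac1t\int_0^tx,\qquad Y_z=\underline H(\xi,z),\qquad V_z=\frac1t\int_0^t\underline H(x(\tau),z)\,d\tau.$$
These random variables satisfy
$$\mathsf a\sim\mu,\qquad\mathbb E[\xi\mid\mathsf a]=\mathsf a,\qquad\mathbb EV_z=\mathbb EY_z.\tag{14}$$
The first relation follows from scale invariance and the continuity of $x\mapsto\int_0^1x$. For the second, $\xi-\mathsf a=d\mathsf a/d\log t$, so for every $C^1$ function $F$,
$$\mathbb E[(\xi-\mathsf a)F'(\mathsf a)]=\mathbb EF(\mathsf a|_{t=e})-\mathbb EF(\mathsf a|_{t=1})=0.$$
The third follows from scale invariance and $V_z=\int_0^1\underline H(x(ct),z)\,dc$.

**Lemma B.3.** *If $\nu$ is differentiable at $z\in T\setminus\{0\}$, then for all $y\in T$,*
$$\langle y-z,\nabla\log\nu(z)\rangle\le\mathbb E\,\frac{Y_y-Y_z}{2V_z}.$$

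*Proof.* For a large integer $M$, take the dataset $\{z+Mw,z-Mw\}$ and a trajectory from the origin. A local solution exists because the right side of (1) is locally bounded, measurable in $t$, and upper semicontinuous in $\theta$ with nonempty compact convex values (Filippov, 1988). It is global because $\int\|\dot\theta\|_{(\sigma)}^2\,dt\le\mathcal L(0)$. Constants in this proof do not depend on $M$.

*Step 1: the trajectory stays near $T$.* Here $\mathcal L=2e^{-\langle z,\theta\rangle}\cosh(M\langle w,\theta\rangle)$. Put
$$W=1/\mathcal L,\qquad v=W\dot\theta,\qquad\varepsilon=-M\tanh(M\langle w,\theta\rangle).$$
Then $v\in J_\sigma(z+\varepsilon w)$ and $\dot W=\|v\|_{(\sigma)}^2=H(\chi,z+\varepsilon w)$. We have
$$\varepsilon\langle w,v\rangle=H(\chi,z+\varepsilon w)-\langle z,v\rangle\ge c|z+\varepsilon w|^2-C|z+\varepsilon w|,$$
which is positive once $|\varepsilon|\ge C_0$, for a suitable constant $C_0$. The sign of $\dot\varepsilon$ is opposite to that of $\langle w,v\rangle$. Hence $|\varepsilon|\le C_0$ at all times. For $M\ge2C_0$, it follows that
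$$c\le\dot W\le C,\qquad|\dot\theta|\le C/t,\qquad|\dot\varepsilon|\le CM^2/t,$$
$$\langle w,\theta\rangle=O(M^{-2}),\qquad\log(2W)=\langle z,\theta\rangle+O(M^{-2}).\tag{15}$$

Every limit point of $\theta_t/\log t$ thus lies in $T$ and has inner product $1$ with $z$. By assumption it is a KKT point of the convex problem (MM). It therefore minimizes $N$ on $\{\theta\in T:\langle z,\theta\rangle=1\}$, where the minimum is $1/\nu(z)$. By (13), applied in $T$,
$$\theta_t/\log t\longrightarrow\nabla\log\nu(z).\tag{16}$$

*Step 2: reduction to one time window.* Let $b_M(r)=\langle y-z,\theta_{er}-\theta_r\rangle$, which is bounded uniformly in $r$ and $M$. Along a further subsequence of $S_n$, the joint law of $(\chi^r,(b_M(r))_M)$ converges to the law of some $(x,(\beta_M)_M)$ with $x\sim P$. By telescoping and (16),
$$\mathbb E\beta_M=\langle y-z,\nabla\log\nu(z)\rangle\qquad\text{for every large }M.$$
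Almost every outcome $(x,(\beta_M)_M)$ is a limit of $(\chi^{r_i},(b_M(r_i))_M)$ along some sequence $r_i\to\infty$. By Fatou's lemma for bounded sequences, it suffices to prove, for each such outcome, that
$$\limsup_{M\to\infty}\beta_M\le\int_1^e\frac{Y_y-Y_z}{2V_z}\,\frac{dt}t.\tag{17}$$

*Step 3: two limits.* Rescale the trajectory by setting $\Theta(t)=\theta_{r_it}-\theta_{r_i}$ and $U(t)=W(r_it)/r_i$. The inequality $2\langle u,v\rangle\le\|u\|_\star^2+\|v\|^2$ gives
$$2U\langle u,\dot\Theta\rangle\le H(\chi^{r_i},u)+\dot U\qquad\text{for all }u\in\mathbb R^p.\tag{18}$$
We also have $\dot U=H(\chi^{r_i},z+\varepsilon(r_it)w)$.

First fix $M$ and let $i\to\infty$. By Step 1 and Arzelà–Ascoli, a subsequence of $(\Theta,U,\varepsilon(r_i\,\cdot))$ converges locally uniformly on $(0,\infty)$, and the derivatives converge locally weak-\*. The function $H$ is affine in its first argument. So the limit satisfies (18) with $x$ in place of $\chi^{r_i}$, and it satisfies $\dot U\ge\underline H(x,z)$ and $ct\le U\le Ct$.

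Now let $M\to\infty$ along a sequence attaining the limsup in (17). The Lipschitz bounds on $\Theta$ and $U$ are uniform in $M$, so we can again extract a limit, and the preceding inequalities persist. They hold almost everywhere for all $u$ simultaneously, by using a countable dense set of $u$. From (15), this limit also satisfies
$$\langle w,\dot\Theta\rangle=0,\qquad\dot U=U\langle z,\dot\Theta\rangle.$$

Minimizing (18) over $u\in z+\mathbb Rw$ now gives $\dot U\le\underline H(x,z)$. Hence $\dot U=Y_z$ and $U=tV_z$. Minimizing (18) over $u\in y+\mathbb Rw$ then gives
$$2tV_z\langle y-z,\dot\Theta\rangle\le Y_y-Y_z.$$
Divide by $2tV_z$ and integrate over $[1,e]$ to obtain (17). ∎

*Proof of Theorem 3.7(a).* Fix $w\neq0$. For $z\in T\setminus\{0\}$, let $z^*$ be any minimizer of $N_\star$ on $z+\mathbb Rw$. Define
$$\bar Y_z=\mathbb E[Y_z\mid\mathsf a],\qquad\delta_z=\mathbb E[H(\xi,z^*)-Y_z]\ge0,\qquad D(z)=\log\nu(z)-\tfrac12\mathbb E\log\bar Y_z.$$
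We use a single regular conditional law of $\xi$ given $\mathsf a$ for all $z$. Then $Y_z$, $\bar Y_z$ and $V_z$ are bounded above and away from zero, and $Y_z$ and $\bar Y_z$ are Lipschitz in $z$. These bounds, and the constants below, are deterministic and uniform on compact subsets of $T\setminus\{0\}$. In particular, $D$ is locally Lipschitz.

Since $H$ is affine in its first argument, (14) shows that both
$$H(\mathsf a,z^*)-\bar Y_z\qquad\text{and}\qquad H(\mathsf a,z^*)-V_z$$
are nonnegative and have expectation $\delta_z$. Together with Lemma B.1, this gives
$$\mathbb E|V_z-\bar Y_z|\le2\delta_z,\qquad D(z)=\frac12\mathbb E\log\frac{H(\mathsf a,z^*)}{\bar Y_z},\qquad c\,\delta_z\le D(z)\le C\delta_z.$$

Suppose that $\nu$ is differentiable at $z$. As $y\to z$, Lemma B.3 yields
$$\begin{aligned}\log\nu(y)-\log\nu(z)&\le\mathbb E\frac{Y_y-Y_z}{2\bar Y_z}+C\delta_z|y-z|+o(|y-z|)\\&=\tfrac12\mathbb E\log\bar Y_y-\tfrac12\mathbb E\log\bar Y_z+C\delta_z|y-z|+o(|y-z|).\end{aligned}$$
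In the second line, we conditioned on $\mathsf a$ and expanded the logarithm. Therefore
$$|\nabla D|\le C'D\qquad\text{almost everywhere.}\tag{19}$$

By Lemma B.2(i), $H(0,\cdot)$ and $H(1,\cdot)$ have a common minimizer on some line $z_0+\mathbb Rw$ with $z_0\in T\setminus\{0\}$. It minimizes every $H(a,\cdot)$ on that line, and hence also $N_\star$, by Lemma B.1. Taking it as $z_0^*$ gives $D(z_0)=0$.

By (19), the functions $\log(D+\epsilon)$ are locally Lipschitz, uniformly in $\epsilon>0$. Since $T\setminus\{0\}$ is connected, letting $\epsilon\downarrow0$ shows that $D\equiv0$.

Thus $\delta_z=0$ for every $w$ and $z$. By continuity in $a$, the point $z^*$ minimizes $H(a,\cdot)$ on $z+\mathbb Rw$ for every $a$ in the support of the law of $\xi$. This law does not depend on $w$ or $z$. If its support contained $a\ne a'$, then Lemma B.2(ii) would make $H(a,\cdot)$ and $H(a',\cdot)$ proportional, which is false. So $\xi$ equals a constant $\alpha_1$ almost surely, and (14) shows that $\mu$ is the point mass at $\alpha_1$.

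By Lemma B.1, $N_\star^2$ is proportional to $H(\alpha_1,\cdot)$. This determines $\alpha_1$ independently of the sequence $S_n$. Hence $\mu_S$ converges to that point mass. The schedule has shares $\alpha=(\alpha_1,1-\alpha_1)$, and $N$ is a multiple of $\|\cdot\|_\alpha$. ∎

### B.4 A Kink Detects Switching at Any Speed

*Proof of Theorem 3.7(b).* Suppose that the schedule has a margin bias on all networks. By part (a), it has shares, and we may assume $N_\star^2=H(\alpha_1,\cdot)$. Suppose for contradiction that $0<\alpha_1<1$.

Fix $w\neq0$ and $z\in T\setminus\{0\}$. Take the network (8) with the single example $(x^1,x^2)=(z+Mw,\,2Mw)$. Near every $\theta\in T$ with $\langle z,\theta\rangle>0$, its output is
$$q(\theta)=\langle z,\theta\rangle-M|\langle w,\theta\rangle|.$$
At these points of $T$, we have $\partial q=z+[-M,M]w$.

Choose $M$ so large that this segment contains a minimizer $z+\varepsilon_jw$ of $\|\cdot\|_{(j),\star}$ on the line, for both $j=1,2$. Let $v_j\in T$ be a steepest direction for $z$ with respect to the restriction of the $j$-th norm to $T$. Then
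$$\langle z+\varepsilon_jw,v_j\rangle=\|v_j\|_{(j)}^2=\|z+\varepsilon_jw\|_{(j),\star}^2,$$
so $v_j\in J_j(z+\varepsilon_jw)$. The one-point trajectory from Lemma B.1, constructed in $T$ for the restricted norms, is therefore a trajectory of this ReLU network in $\mathbb R^p$.

Its limit $\bar\theta\in T$ has $\langle z,\bar\theta\rangle=1$ and is a KKT point by assumption. Hence $N(\bar\theta)N_\star(z+\varepsilon w)=1$ for some $\varepsilon$, and so $N(\bar\theta)\nu(z)=1$. The proof of Lemma B.1 now applies in $T$, which has dimension at least two. It gives a constant $c_w>0$ such that
$$\underline H(\alpha_1,z)=\nu(z)^2=c_w\big[\alpha_1\underline H(1,z)+(1-\alpha_1)\underline H(0,z)\big]\qquad\text{for all }z\in T.$$
Evaluating at the point $z_0$ of Lemma B.2(i) shows that $c_w=1$.

On every line, the minimum of $\alpha_1H(1,\cdot)+(1-\alpha_1)H(0,\cdot)$ thus equals the weighted sum of the two separate minima. Both weights are positive, so the two dual norms have a common minimizer on every line. By Lemma B.2(ii) they are proportional, a contradiction. ∎
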